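# Set Membership estimation of the gradient of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Set Membership identification of a nonlinear system assumes a bound γ on the gradient of the regression function, together with bounds on the noise, and returns the estimate of that function with least guaranteed $L_p$ error. This paper asks what the same assumptions and data guarantee about the gradient itself. The optimal estimate and the radius of information are found exactly for every $p$, given at least two regressors, a compact convex domain, and data that validate the gradient bound with some margin. For $1\le p\le2$, the optimal estimate is the gradient of the unfalsified Lipschitz function maximizing $\int(\gamma^2-\|f'\|^2)^{p/2}$, and the maximum is the $p$-th power of the radius. For $p=1$ this function is a maximal surface in Minkowski space. For $2<p<\infty$, the optimal estimate is an explicit shrinkage of the gradient of another maximizer, and there are data for which it is not the gradient of any model. The gradients of the maximizers converge to the true one whenever the optimal bounds on the function close up. The gradient of the usual central estimate need not converge, and its guaranteed error can approach twice the optimum. Finally, for uniformly distributed noise and mixing regressors, the exact asymptotic value of the radius of information for the function itself is derived. When the regressor density is constant and $p\le2$, it equals the gradient radius times an explicit length of order $T^{-1/(n+1)}$, up to lower order terms.

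*Keywords:* System identification; Nonlinear systems; Set Membership; Radius of information; Gradient estimation; Maximal surfaces

## 1. Introduction

Let a discrete time system be given by the regression

$$y^{t+1}=f_o(w^t)+d^t,\qquad t=1,\dots,T, \tag{1}$$

where $w^t\in\mathbb R^n$ collects measured past inputs and outputs and $d^t$ accounts for all errors. The function $f_o$ is unknown, but a bound $\gamma$ on its gradient $f_o'$ and bounds on $d^t$ are available. Milanese and Novara (2004) derived the tightest upper and lower bounds on $f_o$ under these assumptions. They proved that the midpoint $f_c$ of the bounds, called the central estimate, has the least guaranteed $L_p$ error for the data at hand. Related results for exact data are in Sukharev (1978) and Beliakov (2006).

The gradient has a curious position in that theory. It is the object of the prior assumption, and estimates of it are needed to scale the regressors and to select $\gamma$. Those estimates, however, come from an auxiliary model and carry no guarantee. It is natural to ask *which estimate of $f_o'$ is optimal under the same assumptions, and what error it guarantees.*

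If optimality is meant globally, as a worst case over all possible data, the answer is empty: no algorithm improves on the estimate zero. The question becomes meaningful under the local optimality concept of Milanese and Novara, where the worst case is taken only over the systems consistent with the measured data. It is solved here for $n\ge2$, a compact convex domain $W$, and data validating $\gamma$ with a margin. For $1\le p\le2$ the least guaranteed $L_p$ error is

$$r_p'=\max_f\left[\int_W\big(\gamma^2-\|f'(w)\|^2\big)^{p/2}dw\right]^{1/p}, \tag{2}$$

where $f$ ranges over the $\gamma$-Lipschitz functions that fit the data. The gradient of the maximizer is the only optimal estimate. A different explicit formula holds for $p>2$.

The closest earlier work is Novara, Nicolì, and Calafiore (2019). They identify a function together with its derivatives, using measured or pre-estimated derivative samples, and obtain models that are optimal in Sobolev norms within a factor of two. They also remark that $f_c$ is not optimal in such norms. Two is the factor guaranteed by any estimate consistent with the information (Traub, Wasilkowski, & Woźniakowski, 1988; Krieg & Ullrich, 2026). Exact locally optimal solutions are available for certain Hilbert space priors (Foucart & Liao, 2021) and for the maximum of a Hölder function (Foucart, 2025). None appears to be known for the gradient under a gradient bound.

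The integral in (2) also governs the original identification problem. For stochastic bounded noise, convergence rates of the central estimate were obtained by Huang, Roberts, and Calliess (2023). For uniform noise and mixing regressors, the exact leading term of the radius of information is derived here, including its dependence on $f_o$.

Several ingredients are borrowed. The oscillating perturbations of Section 3 are the laminates of the calculus of variations (Dacorogna, 2008). The saddle point of Section 4 follows the pattern of the duality between robust estimation and maximum generalized entropy (Grünwald & Dawid, 2004). For $p=2$, it reflects the fact that the Chebyshev center of a subset of a sphere is the point of least norm in its closed convex hull. For $p=1$, the integral in (2) is the area functional of spacelike surfaces (Bartnik & Simon, 1982), studied with point singularities in Born–Infeld electrostatics (Kiessling, 2012). The link between this area and the extreme points of a random set ordered by cones is known in causal set theory (Buck, Dowker, Jubb, & Surya, 2015).

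Section 2 formulates the problem. In Section 3 a lower bound on the error of any estimate is obtained, and in Section 4 the optimal estimate is derived. Section 5 treats its behaviour as data accumulate, and Section 6 relates the two radii of information. A computational procedure is summarized in Section 7, and two examples are given in Section 8.

## 2. The SM approach to gradient estimation

Throughout, $n\ge2$ and $W\subset\mathbb R^n$ is a compact convex set with non-empty interior, containing the regressors $w^t$. The Euclidean norm is $\|\cdot\|$, Lebesgue measure is $|\cdot|$, and $\omega_n$ is the volume of the unit ball. For a vector field $q$, $\|q\|_p$ is the $L_p(W)$ norm of $\|q(w)\|$.

*Prior assumptions on $f_o$:* $\ f_o\in\mathscr F(\gamma)\doteq\{f\in C^1(W):\|f'(w)\|\le\gamma\ \ \forall w\in W\}$.

*Prior assumptions on noise:* $\ |d^t|\le\varepsilon^t$, $t=1,\dots,T$.

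**Definition 1** (*Feasible sets*). $FSS^T$ is the set of $f\in\mathscr F(\gamma)$ such that

$$|y^{t+1}-f(w^t)|\le\varepsilon^t,\qquad t=1,\dots,T. \tag{3}$$

$K^T$ is the set of all $\gamma$-Lipschitz functions on $W$ satisfying (3).

The set $K^T$ is convex, is compact in the uniform norm, and contains $FSS^T$. Its largest and smallest elements are

$$\overline f(w)=\min_t\big(y^{t+1}+\varepsilon^t+\gamma\|w-w^t\|\big),\qquad \underline f(w)=\max_t\big(y^{t+1}-\varepsilon^t-\gamma\|w-w^t\|\big).$$

Let

$$f_c\doteq\tfrac12(\overline f+\underline f),\qquad r_p\doteq\tfrac12\|\overline f-\underline f\|_p .$$

Milanese and Novara (2004, Theorem 7) prove that $f_c$ minimizes $\sup_{f\in FSS^T}\|f-\hat f\|_p$ over all $\hat f$, and that the minimum is $r_p$. They work under the validation condition $\overline f(w^t)>y^{t+1}-\varepsilon^t$ for all $t$. The following weaker condition is assumed in the rest of this paper.

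*Margin assumption:* some function $f^0$ with Lipschitz constant $\gamma_0<\gamma$ satisfies (3).

The validation condition implies it. Indeed, finitely many strict inequalities survive a small decrease of $\gamma$, and the corresponding $\overline f$ can be taken as $f^0$. The margin assumption also allows exact data.

**Definition 2** (*Gradient error and radius*). The guaranteed error of an estimate $q\in L_p(W;\mathbb R^n)$ of $f_o'$, and the gradient radius of information, are

$$E_p(q)\doteq\sup_{f\in FSS^T}\|f'-q\|_p,\qquad r_p'\doteq\inf_qE_p(q).$$

An estimate is called optimal if $E_p(q)=r'_p$.

An estimate is not required to be the gradient of a model. Whether the optimal one is a gradient is part of the question. Note that $|E_p(q)-E_p(\tilde q)|\le\|q-\tilde q\|_p$.

## 3. Oscillating feasible systems

It is first shown that $FSS^T$ may be replaced by $K^T$.

**Lemma 1.** *For each $f\in K^T$ there are $f_k\in FSS^T$ with $\max_W\|f_k'\|<\gamma$ and $f_k'\to f'$ almost everywhere (a.e.). Consequently $E_p(q)=\sup_{f\in K^T}\|f'-q\|_p$ for all $p\in[1,\infty]$.*

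**Proof.** For $\theta\in(0,1)$, the function $v=(1-\theta)f+\theta f^0$ satisfies (3) and has a Lipschitz constant $\gamma_1<\gamma$. Extend it to $\mathbb R^n$ with the same constant, and let $v_\delta$ be its mollification at scale $\delta$. For each distinct regressor $x$, fix a smooth function $\chi_x$ equal to one at $x$ and to zero at the other regressors. Then

$$v_\delta+\sum_x\big(v(x)-v_\delta(x)\big)\chi_x$$

is smooth and agrees with $v$ at the regressors. Its gradient is bounded by $\gamma_1+O(\delta)$ and tends to $v'$ in $L_1$ as $\delta\to0$. Letting $\theta\to0$ and passing to a subsequence gives the $f_k$. The last claim follows since $L_p$ norms are lower semicontinuous under a.e. convergence. □

A feasible function can be corrugated between the measurements so that its gradient jumps between two points of the sphere of radius $\gamma$. To describe this, let $\|\xi\|<\gamma$ and let $e$ be a unit vector. The line through $\xi$ with direction $e$ meets the sphere at two points. Let $Z_{\xi,e}$ be the random vector that takes these two values and has mean $\xi$. If $\|\xi\|=\gamma$, put $Z_{\xi,e}=\xi$. For $1\le p<\infty$ define

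$$M_p(\xi,q)\doteq\max_{\|e\|=1}\mathbb E\,\|Z_{\xi,e}-q\|^p .$$

The expectation is jointly continuous in $(\xi,e,q)$. This is clear for $\|\xi\|<\gamma$, and at $\|\xi\|=\gamma$ it follows from $\mathbb E\|Z_{\xi,e}-\xi\|^2=\gamma^2-\|\xi\|^2$. Hence $M_p$ is continuous.

In the proofs of this section and the next, outputs are rescaled so that $\gamma=1$.

**Lemma 2.** *Let $1\le p<\infty$. For every $f\in K^T$ and $q\in L_p(W;\mathbb R^n)$,*

$$E_p(q)^p\ge\int_WM_p\big(f'(w),q(w)\big)\,dw .$$

**Proof.** By Lemma 1, the density of continuous fields in $L_p$, and Fatou's lemma, it suffices to treat a continuous $q$ and an $f\in FSS^T$ with $\lambda\doteq\max\|f'\|<1$.

Fix $\eta\in(0,1)$. Choose finitely many disjoint open cubes in $W$ that contain no regressor and leave uncovered a measure at most $\eta$. Take them so small that $f'$ and $q$ vary by at most $\eta(1-\lambda)$ on each.

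Consider one cube $C$. Let $\xi$ and $q_0$ be the values of $f'$ and $q$ at its center, and let $e$ attain $M_p(\xi,q_0)$. Write the values of $Z_{\xi,e}$ as $Z_\pm=\xi+t_\pm e$, with probabilities $\pi_\pm$. Since $\pi_+t_++\pi_-t_-=0$, there is a continuous 1-periodic function $\sigma\ge0$ having slope $t_\pm$ on a fraction $\pi_\pm$ of its period. For $w\in C$ put

$$\varphi_k(w)=\min\Big\{\frac{1-\eta}{k}\,\sigma(k\,e\cdot w),\ (1-\lambda)\operatorname{dist}(w,\partial C)\Big\},$$

and put $\varphi_k=0$ outside the cubes.

At almost every point of $C$, $\varphi_k'$ is the gradient of one of the two terms. If it is that of the second, then $\|f'+\varphi_k'\|\le\lambda+(1-\lambda)=1$. If it is that of the first, then

$$f'+\varphi_k'=(1-\eta)Z_\pm+\eta\xi+(f'-\xi).$$

This vector has norm at most $(1-\eta)+\eta\lambda+\eta(1-\lambda)=1$, and lies within $3\eta$ of $Z_\pm$. Since $W$ is convex and $\varphi_k$ vanishes at the regressors, $f+\varphi_k\in K^T$.

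The second term can be the smaller only within $O(1/k)$ of $\partial C$. By periodicity, the two slopes of the first term occupy fractions of $C$ tending to $\pi_\pm$. Therefore

$$\liminf_{k\to\infty}\int_C\|f'+\varphi_k'-q\|^p\,dw\ge|C|\big(M_p(\xi,q_0)-c\eta\big),$$

where $c$ depends only on $p$ and $\max\|q\|$. Sum over the cubes, apply Lemma 1, and let $\eta\to0$. The claim follows from the uniform continuity of $M_p$ on compact sets. □

## 4. Optimal algorithm and estimate

For $\|\xi\|\le\gamma$, a scalar $\psi_p(\xi)$ and a vector $Q_p(\xi)$ are now defined. If $1\le p\le2$, let

$$\psi_p(\xi)\doteq(\gamma^2-\|\xi\|^2)^{p/2},\qquad Q_p(\xi)\doteq\xi. \tag{4}$$

If $2<p<\infty$, set $u=\|\xi\|/\gamma$ and $\beta=1/(p-1)$, and let

$$\psi_p(\xi)\doteq\frac{2^{p-1}\gamma^p(1-u^2)}{\big[(1+u)^\beta+(1-u)^\beta\big]^{p-1}},\qquad Q_p(\xi)\doteq\gamma\,\kappa(u)\frac{\xi}{\|\xi\|}, \tag{5}$$

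where

$$\kappa(u)\doteq\frac{(1+u)^\beta-(1-u)^\beta}{(1+u)^\beta+(1-u)^\beta}$$

and $Q_p(0)=0$. The map $Q_p$ is continuous. For $p>2$ and $0<u<1$ it shortens its argument. Finally, let

$$J_p(f)\doteq\int_W\psi_p\big(f'(w)\big)\,dw .$$

**Lemma 3.** *Let $1\le p<\infty$.*

(i) *$\psi_p$ is continuous and strictly concave on the ball $\|\xi\|\le\gamma$.*

(ii) *$M_p(\xi,q)\ge\psi_p(\xi)$, and equality is possible only if $q=Q_p(\xi)$.*

(iii) *If $p>2$, then $\psi_p$ is continuously differentiable on the closed ball, and for all $\xi,\zeta$ in it,*

$$\|\zeta-Q_p(\xi)\|^p\le\psi_p(\xi)+\psi_p'(\xi)\cdot(\zeta-\xi).$$

**Proof.** Let $p\le2$. Claim (i) holds because $1-\|\xi\|^2$ is strictly concave and $x^{p/2}$ is increasing and concave. Since $n\ge2$, there is a unit vector $e$ orthogonal to $q$. Both values of $Z=Z_{\xi,e}$ then satisfy $Z\cdot q=\xi\cdot q$, so that

$$\|Z-q\|^2=1-2\xi\cdot q+\|q\|^2=1-\|\xi\|^2+\|q-\xi\|^2 .$$

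This proves (ii).

Let $p>2$, and put

$$L(u,k)=\tfrac{1+u}2(1-k)^p+\tfrac{1-u}2(1+k)^p,\qquad k\in[-1,1].$$

For $u\in[0,1]$, elementary calculus shows that $L(u,\cdot)$ has the unique minimizer $\kappa(u)$, and that its minimum $\ell(u)$ is the value of $\psi_p$ in (5). The function $L$ is affine in $u$ and $\kappa$ is continuous, hence

$$\ell'(u)=\tfrac12\big[(1-\kappa(u))^p-(1+\kappa(u))^p\big].$$

This derivative is continuous, vanishes at zero and is strictly decreasing. Thus $\ell$ is strictly decreasing and strictly concave. This gives (i) and the differentiability in (iii).

Write $\xi=ue$ with $\|e\|=1$. Then $Z_{\xi,e}=\pm e$ with probabilities $(1\pm u)/2$, and

$$M_p(\xi,q)\ge\tfrac{1+u}2\|e-q\|^p+\tfrac{1-u}2\|e+q\|^p .$$

If $q$ is outside the segment $[-e,e]$, projecting it onto the segment strictly reduces both distances. For $q=ke$ on the segment, the right side is $L(u,k)$. This proves (ii).

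For (iii), let $z=\zeta\cdot e$ and $\kappa=\kappa(u)$. Then

$$\|\zeta-\kappa e\|^2\le1-2\kappa z+\kappa^2=\tfrac{1+z}2(1-\kappa)^2+\tfrac{1-z}2(1+\kappa)^2 .$$

Since $x^{p/2}$ is convex, $\|\zeta-\kappa e\|^p\le L(z,\kappa)=\ell(u)+\ell'(u)(z-u)$, which is the claim. □

The functional $J_p$ is upper semicontinuous under uniform convergence of $\gamma$-Lipschitz functions. Indeed, their gradients converge weakly in $L_2$, and a concave continuous functional on a closed convex subset of $L_2$ is weakly upper semicontinuous.

The main result can now be stated.

**Theorem 1.** *Let $n\ge2$, let $W$ be compact and convex with non-empty interior, and let the margin assumption hold. For $1\le p<\infty$:*

(i) *$J_p$ has a maximizer $g_p$ over $K^T$, unique up to an additive constant.*

(ii) *The field $q_p\doteq Q_p(g_p')$ is an optimal estimate of $f_o'$, and it is the only one up to null sets.*

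(iii) *$(r_p')^p=J_p(g_p)=\max_{f\in K^T}J_p(f)$.*

*For $p=\infty$, $r'_\infty=\gamma$ and the estimate zero is optimal.*

**Proof.** Existence in (i) follows from compactness and upper semicontinuity, and uniqueness from strict concavity. Write $g=g_p$. By Lemmas 2 and 3(ii), every estimate $q$ satisfies

$$E_p(q)^p\ge\int_WM_p(g',q)\,dw\ge J_p(g),$$

and equality forces $q=q_p$ a.e. It remains to show that $\|f'-q_p\|_p^p\le J_p(g)$ for every $f\in K^T$. For $\theta\in(0,1)$ let $g_\theta=(1-\theta)g+\theta f$, which belongs to $K^T$.

Let $p\le2$. The derivative of $\psi_p$ may be unbounded, so a direct comparison is used. Put

$$A=1-\|g'\|^2,\qquad B=1-\|f'\|^2+\|f'-g'\|^2 .$$

Then

$$1-\|g_\theta'\|^2=(1-\theta)A+\theta(1-\|f'\|^2)+\theta(1-\theta)\|f'-g'\|^2\ge(1-\theta^2)\,\frac{A+\theta B}{1+\theta}.$$

Raise both sides to the power $p/2$. By concavity of $x^{p/2}$ and the inequality $(1-\theta^2)^{p/2}\ge1-\theta^2$,

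$$\psi_p(g_\theta')\ge(1-\theta)\big(A^{p/2}+\theta B^{p/2}\big).$$

Integrating and using $J_p(g_\theta)\le J_p(g)=\int A^{p/2}$ gives $(1-\theta)\int B^{p/2}\le J_p(g)$. Let $\theta\to0$. Since $B\ge\|f'-g'\|^2$, the required bound follows.

Let $2<p<\infty$. The derivative of $J_p(g_\theta)$ at $\theta=0$ is not positive, that is, $\int\psi_p'(g')\cdot(f'-g')\le0$. Integrating Lemma 3(iii) with $\xi=g'$ and $\zeta=f'$ gives the required bound.

Finally, consider $p=\infty$. Clearly $E_\infty(0)\le1$. For finite $p>2$ one has $L(u,k)\ge1-u$, hence $J_p(f^0)\ge(1-\gamma_0)|W|$. So any bounded $q$ satisfies

$$E_\infty(q)\ge|W|^{-1/p}r_p'\ge(1-\gamma_0)^{1/p}.$$

Letting $p\to\infty$ completes the proof. □

**Remark.** For $p<\infty$, the radius equals the a priori value $\gamma|W|^{1/p}$ exactly when a constant function fits the data. Such data can occur for any regressors, which is why the estimate zero is globally optimal. For all other data the optimal estimate is strictly better than zero.

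For $p\le2$ the optimal estimate comes from a model, namely $g_p$, which lies in $K^T$ as $f_c$ does. The model $g_1$ is the surface of largest Lorentzian area passing through the error bars, and that area is the radius $r_1'$. The model $g_2$ is the element of $K^T$ with least Dirichlet energy, and

$$(r_2')^2=\gamma^2|W|-\|g_2'\|_2^2 .$$

These models also control the function values.

**Corollary 1.** *Let $1\le p\le2$. In the Sobolev norm $\|f\|_p+\|f'\|_p$, the guaranteed error of $g_p$ is at most $r_p'+2r_p$. It is therefore within the factor $1+2r_p/r_p'$ of the least possible.*

**Proof.** Any two elements of $K^T$ lie between $\underline f$ and $\overline f$, so $\|f-g_p\|_p\le2r_p$. No estimate has a guaranteed error below $r_p'$, which is positive by the margin assumption. □

## 5. Behaviour for increasing data

The following stability property does not depend on the data.

**Lemma 4.** *Let $1\le p<\infty$. For each $\delta>0$ there is $\tau>0$, depending only on $\delta,p,\gamma,W$, such that every $f\in K^T$ with $J_p(f)\ge J_p(g_p)-\tau$ satisfies $\|f'-g_p'\|_1\le\delta$.*

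**Proof.** Let

$$D(\xi,\zeta)=\psi_p\big(\tfrac{\xi+\zeta}2\big)-\tfrac12\psi_p(\xi)-\tfrac12\psi_p(\zeta)\ge0 .$$

By strict concavity and compactness, $D\ge c(s)>0$ whenever $\|\xi-\zeta\|\ge s>0$. Since $(f+g_p)/2\in K^T$, one has $\int D(f',g_p')\le\tau/2$. Hence $\|f'-g_p'\|_1\le s|W|+\gamma\tau/c(s)$. Choose first $s$ and then $\tau$. □

**Theorem 2.** *Let $f_o\in\mathscr F(\gamma)$ generate a sequence of data sets, each obeying the noise bounds and the margin assumption. Suppose that $\|\overline f-\underline f\|_\infty\to0$ along the sequence. Then, for $1\le p<\infty$:*

(i) *$(r_p')^p\to J_p(f_o)$.*

(ii) *$g_p'\to f_o'$ and $q_p\to Q_p(f_o')$ in $L_s$, for every $s<\infty$.*

*Moreover, if $f_o\in C^2(W)$, each data set satisfies*

$$\|g_2'-f_o'\|_2^2\le\big(\|\Delta f_o\|_1+\gamma S\big)\,\|\overline f-\underline f\|_\infty, \tag{6}$$

*where $\Delta$ is the Laplacian and $S$ is the surface area of $\partial W$.*

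**Proof.** Both $f_o$ and $g_p$ belong to $K^T$. Hence $g_p\to f_o$ uniformly and $J_p(g_p)\ge J_p(f_o)$. Upper semicontinuity gives (i). Lemma 4 then gives $\|g_p'-f_o'\|_1\to0$. Claim (ii) follows because the gradients are bounded and $Q_p$ is continuous.

Since $g_2$ minimizes the energy over $K^T$, one has $\int g_2'\cdot(f_o'-g_2')\ge0$. Thus

$$\|f_o'-g_2'\|_2^2\le\int_Wf_o'\cdot(f_o-g_2)'\,dw,$$

and integration by parts gives (6). □

The guaranteed error does not tend to zero unless $\|f_o'\|=\gamma$ everywhere, because finitely many data never exclude fine corrugations. Theorem 2 gives this floor exactly. It also shows that for $p\le2$ the *actual* error of the optimal estimate does tend to zero, so that nothing is lost in the limit by guarding against the worst case.

The value $p=2$ is a true threshold.

**Theorem 3.** *Let $2<p<\infty$, and let $f_o(w)=c\,w_1w_2$ with $c>0$ so small that $\max_W\|f_o'\|<\gamma$. Along any sequence of data sets as in Theorem 2, the optimal estimate $q_p$ is eventually not a gradient. Hence no model has an optimal gradient.*

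**Proof.** Put $m(u)=\kappa(u)/u$ and $\varrho=(w_1^2+w_2^2)^{1/2}$. The limit of $q_p$ is the field $v=m(c\varrho/\gamma)f_o'$. For $\varrho>0$,

$$\frac{\partial v_2}{\partial w_1}-\frac{\partial v_1}{\partial w_2}=\frac{c^2}{\gamma}\,m'(c\varrho/\gamma)\,\frac{w_1^2-w_2^2}{\varrho}.$$

The function $m$ is analytic on $(0,1)$. It is not constant, since $m(0^+)=\beta<1=m(1)$. So the displayed expression is non-zero on an open subset of $W$.

Gradients have zero curl in the sense of distributions, and this property passes to $L_p$ limits. Therefore only finitely many of the $q_p$ can be gradients. The last claim follows from the uniqueness in Theorem 1. □

## 6. Relation between the two radii of information

The integrand in (4) is now shown to determine the radius $r_p$ for the function itself, under a statistical description of the experiment. Measurements whose regressor falls outside $W$ are discarded. Let $\varepsilon^t=\varepsilon>0$, and let $\mathscr G_t$ be the $\sigma$-field generated by $w^1,d^1,\dots,w^t,d^t$. The following is assumed.

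(a) Given $\mathscr G_{t-1}$ and $w^t$, the noise $d^t$ is uniform on $[-\varepsilon,\varepsilon]$.

(b) There are a continuous positive function $\rho$ on $W$ and numbers $\eta_j\downarrow0$, $j\ge j_0$, such that for all $t\ge0$ and all Borel sets $B\subset W$,

$$\Big|\,\mathbb P(w^{t+j}\in B\mid\mathscr G_t)-\int_B\rho\,\Big|\le\eta_j|B| .$$

These conditions allow the regressors to depend on past noise. Condition (b) holds, for instance, with $\rho=1$ and $W=[0,1]^n$ when $w^t$ consists of the last $n$ values of an independent uniform input, independent of the noise.

Let $X_1,X_2$ be independent, with $\mathbb P(X_i>x)=\exp(-x^{n+1})$ for $x\ge0$, and define

$$c_{n,p}\doteq\Big[\mathbb E\Big(\frac{X_1+X_2}2\Big)^p\Big]^{1/p},\qquad h_T\doteq\Big(\frac{2(n+1)\varepsilon}{\omega_n\gamma T}\Big)^{1/(n+1)} .$$

In particular $c_{n,1}=\Gamma\big(1+\frac1{n+1}\big)$.

**Theorem 4.** *Let $f_o\in\mathscr F(\gamma)$, let* (a) *and* (b) *hold, and let $1\le p<\infty$. Then, in probability as $T\to\infty$:*

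(i) $\displaystyle\ \frac{r_p}{h_T}\to c_{n,p}\left[\int_W\big(\gamma^2-\|f_o'\|^2\big)^{p/2}\rho^{-p/(n+1)}\,dw\right]^{1/p}.$

(ii) *If $\rho$ is constant and $p\le2$, then* $\ r_p/h_T-c_{n,p}\,\rho^{-1/(n+1)}\,r_p'\to0$.

**Proof.** Write $h=h_T$, $U=\overline f-f_o$ and $V=f_o-\underline f$, so that $r_p=\frac12\|U+V\|_p$. For fixed $w\in W$ put

$$\delta_\pm(z)=\gamma\|z\|\pm\big(f_o(w+z)-f_o(w)\big),\qquad z\in W-w .$$

These functions lie between $0$ and $2\gamma\|z\|$ and are nondecreasing along rays from the origin. Moreover,

$$U(w)=\min_t\big[\varepsilon+d^t+\delta_+(w^t-w)\big],\qquad V(w)=\min_t\big[\varepsilon-d^t+\delta_-(w^t-w)\big]. \tag{7}$$

Cap $U$ and $V$ at $s_0=2\varepsilon+2\gamma\operatorname{diam}W$. This changes nothing once a regressor has fallen in $W$, which happens eventually with probability one by (b).

*Step 1: tails.* Choose $N$ with $\eta_N\le\frac12\min\rho$. By convexity, a ball of bounded radius $s$ centered in $W$ meets $W$ in a set of measure at least a constant times $s^n$. Hence, given $\mathscr G_{t-N}$, the $t$-th term of either minimum in (7) is present and at most $s$ with probability at least $cs^{n+1}$, for $0<s\le s_0$. Using the times $N,2N,\dots$ gives

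$$\mathbb P(U(w)>hx),\ \ \mathbb P(V(w)>hx)\ \le\ \exp(-c'x^{n+1}), \tag{8}$$

uniformly in $w$ and $T\ge N$.

*Step 2: intensities.* Fix an interior point $w$, a sign, and numbers $x,R>0$. Put $\xi=f_o'(w)$ and $a(w)=(\gamma^2-\|\xi\|^2)^{1/2}$. Consider the events

$$A_t=\{\|w^t-w\|\le Rh,\ \ \varepsilon\pm d^t+\delta_\pm(w^t-w)\le hx\}.$$

For small $h$, the probability of $A_t$ given $\mathscr G_{t-1}$ and $w^t$ is $\pi_t=\phi(w^t)$. Here $\phi(w+z)=(hx-\delta_\pm(z))_+/(2\varepsilon)$ for $\|z\|\le Rh$, and $\phi=0$ elsewhere. Thus $\phi=O(h)$ and $T\int\phi=O(1)$. By rescaling,

$$T\int\phi\rho\ \to\ \Lambda\doteq\frac{(n+1)\rho(w)}{\omega_n\gamma}\int_{\|z\|\le R}\big(x-\gamma\|z\|\mp\xi\cdot z\big)_+dz .$$

If $a(w)>0$, the set $\{\gamma\|z\|\pm\xi\cdot z\le1\}$ is an ellipsoid of volume $\omega_n\gamma\,a(w)^{-(n+1)}$. For large $R$ this gives

$$\Lambda=\rho(w)\big(x/a(w)\big)^{n+1}.$$

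If $a(w)=0$, the set is a solid paraboloid, and $\Lambda\to\infty$ as $R\to\infty$.

*Step 3: Poisson limit.* Take up to four such families of events, with distinct pairs (point, sign). For small $h$, their events at the same time $t$ are disjoint. Indeed, distinct points have disjoint balls, and opposite signs require $d^t$ to be near opposite ends of its range. Let $A_t$ now denote the union, and let $\pi_t$, $\phi$, $\Lambda$ denote the corresponding sums.

By (b), $\mathbb E\sum_t\pi_t\to\Lambda$. For $N\ge j_0$ and $t-s\ge N$, (b) also gives

$$|\operatorname{Cov}(\pi_s,\pi_t)|\le2\eta_N\,\mathbb E\pi_s\int\phi .$$

For closer pairs, $\mathbb E\pi_s\pi_t=O(h)\,\mathbb E\pi_s$. So the variance of $\sum_t\pi_t$ is $O(\eta_N+Nh)$ for every such $N$, and $\sum_t\pi_t\to\Lambda$ in probability. It follows that

$$\mathbb P(\text{no }A_t\text{ occurs for }t\le T)\to e^{-\Lambda}. \tag{9}$$

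This is the Poisson approximation of Freedman (1974), and a direct argument is as follows. Form the product of the factors $(1-\mathbf 1_{A_t})/(1-\pi_t)$ over those $t\le T$ for which $\pi_1+\dots+\pi_t\le\Lambda+1$. It has mean one, by successive conditioning, and it is at most $e^{2(\Lambda+1)}$ for small $h$. Since $\max_t\pi_t=O(h)$, it differs from $e^\Lambda\mathbf 1\{\text{no }A_t\text{ occurs}\}$ by a term tending to zero in probability. Bounded convergence gives (9).

*Step 4: conclusion.* If $a(w)>0$, then $\delta_\pm(z)\ge c_w\|z\|$ on $W-w$ for some $c_w>0$. This holds near zero by differentiability, and elsewhere by monotonicity along rays and boundedness of $W$. For large $R$, the restriction $\|w^t-w\|\le Rh$ in Step 2 is then automatic. If $a(w)=0$, letting $R\to\infty$ in (9) shows that $U(w)/h$ and $V(w)/h$ tend to zero in probability.

Consequently, at two distinct interior points, the four values of $U/h$ and $V/h$ converge jointly in law to independent variables. The two limits at $w$ are distributed as $a(w)\rho(w)^{-1/(n+1)}X_1$. By (8), the moments converge as well and are bounded uniformly in the points.

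Apply Fubini's theorem and dominated convergence to

$$Y_T=\int_W\Big(\frac{U+V}{2h}\Big)^p\,dw .$$

Its mean tends to the $p$-th power of the limit in (i), and its second moment tends to the square of that value. This proves (i).

Almost surely $|d^t|<\varepsilon$ for all $t$, so the validation condition of Section 2 holds, and with it the margin assumption. The function $\overline f-\underline f$ is $2\gamma$-Lipschitz and nonincreasing in $T$. By (i) it therefore tends to zero uniformly, almost surely. Claim (ii) now follows from (i) and Theorem 2(i). □

Thus, under the hypotheses of (ii), the uncertainty on the function is asymptotically the uncertainty on its gradient multiplied by a length that does not depend on $f_o$. If $\|f_o'\|$ is not identically $\gamma$, the factor in Corollary 1 is then $1+O(T^{-1/(n+1)})$ in probability.

Claim (i) also bears on experiment design. Suppose that $\|f_o'\|<\gamma$ on $W$. By Hölder's inequality, among densities of given mass the limit is least when $\rho$ is proportional to

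$$\big(\gamma^2-\|f_o'\|^2\big)^{p(n+1)/(2(p+n+1))}.$$

For the guaranteed error, measurements are best spent where the regression function is flat.

## 7. Summary of the estimation process

Let $W$ be a polytope and $1\le p<\infty$. The optimal estimate can be approximated as follows.

(1) Select $\gamma$ and $\varepsilon^t$ so that the margin assumption holds.

(2) Triangulate $W$, with the regressors among the vertices.

(3) Maximize $J_p$ over the continuous piecewise affine functions that satisfy (3) and have gradient norm at most $\gamma$ on each simplex. This is a convex program in the vertex values, and a second-order cone program for $p=1$ or $p=2$.

(4) Return $Q_p(g')$, where $g$ is the maximizer. The value $J_p(g)^{1/p}$ is a lower bound on $r_p'$.

Under shape-regular refinement, this value tends to $r_p'$ and the returned field tends to $q_p$ in $L_p$. To see this, apply Lemma 1 to $g_p$. The piecewise affine interpolants of each $f_k$ are admissible in step (3) on fine meshes, and their gradients converge uniformly to $f_k'$. Hence the computed maxima tend to $J_p(g_p)$, and Lemma 4 applies. The mesh size grows exponentially with $n$, and no claim of efficiency is made for large $n$.

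If the gradient bound is placed on a residue $f_o-f_a$, as in Section 6.1 of Milanese and Novara (2004), the procedure is applied to the residual data and $f_a'$ is added to the result.

## 8. Examples

### 8.1. Example 1: linear system on a grid

Let $W=[0,1]^n$ and $f_o(w)=b\cdot w$ with $\|b\|=0.8\gamma$. Take exact data on the cubic grid of mesh $h=1/k$, $k$ an integer. Theorem 2 gives the following limits as $h\to0$.

| Norm | Limit of $r_p'$ | Limit of the optimal estimate |
|---|---|---|
| $1\le p\le2$ | $0.6\,\gamma$ | $b$ |
| $p=3$ | $0.45^{1/3}\gamma\approx0.766\,\gamma$ | $0.625\,b$ |

Unlike the central estimate of the function, the optimal estimate of the gradient depends on $p$.

The gradient of $f_c$ does not converge to $b$. Let $w$ be at distance $s\le0.1h$ from a grid point $w^t$, and let another grid point be at distance $D\ge h$ from $w^t$. The upper cone of the latter has, at $w$, a value at least

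$$y^{t+1}-0.8\gamma D+\gamma(D-s)\ge y^{t+1}+\gamma s .$$

The lower cones behave symmetrically, so $f_c(w)=y^{t+1}$. Hence $f_c'=0$ on a set of measure at least $\omega_n10^{-n}$, whatever the mesh.

### 8.2. Example 2: the central estimate can lose a factor of two

Since $f_c\in K^T$, the triangle inequality gives $E_p(f_c')\le2r_p'$. This bound cannot be improved.

Let $f_o=0$ and $\varepsilon^t=\varepsilon>0$. Let $d^t=\sigma(w^t)$, where $\sigma$ is a sawtooth function of $w_1$ with slopes $\pm\gamma$ and $|\sigma|\le\varepsilon/2$. The zero function fits the data, so $r_p'=\gamma|W|^{1/p}$.

As the regressors become dense, $f_c\to\sigma$ uniformly, and so $f_c'\to\sigma'$ weakly. Since $\|f_c'\|\le\gamma=\|\sigma'\|$ a.e.,

$$\|f_c'-\sigma'\|_2^2\le2\gamma^2|W|-2\int_Wf_c'\cdot\sigma'\,dw\to0 .$$

The function $-\sigma$ also belongs to $K^T$. Therefore, for every $p<\infty$,

$$E_p(f_c')\ge\|f_c'+\sigma'\|_p\to2\gamma|W|^{1/p}=2r_p' .$$

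For these data, differentiating the optimal estimate of the function is asymptotically twice as bad as ignoring the measurements.

## 9. Conclusions

The optimal estimation of the gradient from a gradient bound and finitely many noisy measurements has been solved in every $L_p$ norm, for $n\ge2$, compact convex domains and data validating the bound with a margin. For finite $p$, one concave maximization over the unfalsified functions gives both the estimate and the radius of information. The estimate is the gradient of an unfalsified model when $p\le2$, and can fail to be a gradient when $2<p<\infty$. Under uniform noise and mixing regressors, the integrand that gives the gradient radius for $p\le2$ also gives the leading term of the radius for the function.

Two related quantities are not determined here. One is the least error attainable by the gradient of a model when $2<p<\infty$. The other is the exact finite-sample radius in the full Sobolev norm, which Corollary 1 only places between $r_p'$ and $r_p'+2r_p$ for $p\le2$.
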